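# An Exact Quadratic Separation Test of Bounded Size for a Damped String Coupled with an Ordinary Differential System

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ordinary differential equation of order $n$ in feedback with a scalar, boundary-damped string is considered. Barreau, Gouaisbaut, Seuret and Sipahi gave a hierarchy of sufficient linear matrix inequalities (LMIs) for its input/output stability. We replace the hierarchy by necessary and sufficient conditions of bounded size. For every positive wave speed and damping, the system is stable if and only if an explicit Hermitian matrix is positive definite, and this matrix then has size at most $5n$. Every stable system is also certified by a strict Quadratic Separation LMI of size at most $5n+2$, built from the plant and from any sufficiently small positive spectral shift. The main tool is a Bessel inequality for an indefinite weight, which needs at most $2n$ projections. We also show that the earlier hierarchy can be conservative by an arbitrarily large factor, and that no LMI with data polynomial in the plant matrices is exact.

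## 1 Introduction

Cranes, drilling pipes and other flexible structures are often modelled by an ordinary differential equation (ODE) coupled with a string equation. The resulting characteristic function is that of a neutral time-delay system. For known parameters, stability can be decided by following the roots across the imaginary axis [1]. This gives no quadratic certificate that remains valid when the plant is perturbed. Two families of methods provide such certificates.

The first projects the infinite dimensional state on Legendre polynomials and applies Bessel's inequality [2]. It was adapted to the string with a Lyapunov functional in [3], and with Quadratic Separation (QS) [4, 5] in [6]. The main result of [6], its Theorem 4, is a hierarchy of sufficient LMIs. Its authors observed numerically that part of the stability region is missed at every order. For retarded systems with one delay, the Bessel–Legendre LMIs were later proved to become necessary at a large enough order [7].

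The second family uses the delay Lyapunov matrix. It gives finite necessary and sufficient tests for retarded [8] and neutral [9, 10] systems; see also [11]. The orders guaranteed in [7]–[10] depend on the delay and on the size of the Lyapunov matrix, and are not bounded in terms of the dimension. A test of fixed size is known for the scalar first-order retarded equation [12].

Section 2 describes the system and Section 3 its characteristic function. Section 4 gives an exact test without decision variables. Section 5 contains the main theorem and its robust version. Section 6 compares it with the hierarchies on first-order plants.

The contribution is a QS condition that is exact at a size bounded by the order of the ODE alone. The bound does not depend on the wave speed, the damping or the distance to instability. To our knowledge, no such condition was available for plants of arbitrary order. The proof also covers retarded systems with commensurate delays, and neutral ones whose difference operator is stable.

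Several ingredients are classical. Our functional is a Bezoutian in the sense of Hermite, Schur and Cohn [13]. Operator Bezoutians were used to locate zeros of entire functions in [14]. We write ours with the two-variable calculus of [15]. Reducing a quadratic form to a matrix through finitely many constraints follows Weinstein's method [16] and the Wittrick–Williams algorithm [17]. The new points are that stability itself bounds the number of constraints, and that the reduction yields a strict separator.

**Notations:** $\mathbb C^+=\{s:\operatorname{Re}s\ge0\}$, and $H^n$ is the Sobolev space of complex-valued functions. The conjugate transpose of $L$ is $L^*$, $\operatorname{He}(L)=L+L^*$, and the columns of $L^\perp$ form a basis of $\ker L$. Matrix inequalities concern Hermitian matrices. We write $e_s(\theta)=e^{s\theta}$ and $\varphi_t(\theta)=\varphi(t+\theta)$.

## 2 Problem Statement

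As in [6], the system is
$$
\begin{aligned}
\dot X(t)&=AX(t)+B\big(u(1,t)+r(t)\big),\\
u_{tt}(x,t)&=c^2u_{xx}(x,t),\qquad x\in[0,1],\\
u(0,t)&=KX(t),\qquad u_x(1,t)=-c_0u_t(1,t),
\end{aligned}\tag{1}
$$
with real matrices $A,B,K$, scalar $u$, and $c,c_0>0$.

**Definition 1.** System (1) is *input/output stable* if, from zero initial conditions, every $r\in L^2(0,\infty)$ gives $KX\in L^2(0,\infty)$.

Set
$$\tau=c^{-1},\qquad c_1=cc_0,\qquad \alpha=\frac{1-c_1}{1+c_1}\in(-1,1).$$
Write $\mathcal H(s)=K(sI-A)^{-1}B=g(s)/d(s)$, where $d$ is monic of degree $n\ge1$ and the real polynomials $g,d$ have no common zero in $\mathbb C^+$. This is always possible with $n\le\dim X$.

## 3 Input / Output Analysis

### 3.1 Transfer function

The string has transfer function $(1+\alpha)e^{-\tau s}/(1+\alpha e^{-2\tau s})$ from $u(0,\cdot)$ to $u(1,\cdot)$ [6, Section 3]. The closed loop is therefore $\mathcal F(s)=g(s)(1+\alpha e^{-2\tau s})/f(s)$, with
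$$f(s)=d(s)-(1+\alpha)g(s)e^{-\tau s}+\alpha\, d(s)e^{-2\tau s}.\tag{2}$$

More generally, for $m\ge1$, consider
$$f(s)=\sum_{l=0}^m a_l(s)e^{-l\tau s},\qquad a_l(s)=\sum_{j=0}^n a_{jl}s^j,\quad a_{jl}\in\mathbb R.\tag{3}$$
We call $f$ *admissible* if its principal part $\rho(z)=\sum_l a_{nl}z^l$ has no zero in $|z|\le1$. We call it *stable* if it has no zero in $\mathbb C^+$. Function (2) is admissible, with $m=2$ and $\rho(z)=1+\alpha z^2$.

The shifted function $f_\mu(s)=f(s-\mu)$ is again of the form (3), with principal part $\rho(e^{\tau\mu}z)$.

### 3.2 Input / Output stability

**Proposition 1.** Let $f$ be admissible.

1. There is $\varepsilon>0$ such that $|f(s)|\ge\varepsilon|s|^n$ for all large $s\in\mathbb C^+$. In particular, $f$ has finitely many zeros in $\mathbb C^+$.
2. If $f$ is stable, then $f_\mu$ is admissible and stable for all small $\mu>0$.
3. System (1) is input/output stable if and only if (2) is stable.

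*Proof.* In $\mathbb C^+$ we have $f(s)=s^n\rho(e^{-\tau s})+O(|s|^{n-1})$, which gives item 1.

The function $f_{\mu_0}$ is admissible for small $\mu_0>0$. Hence $f$ has finitely many zeros in $\operatorname{Re}s\ge-\mu_0$, and item 2 follows.

If (2) is stable, item 1 shows that $\mathcal F$ is bounded and analytic on $\mathbb C^+$, so (1) is input/output stable. Conversely, let $f(s_0)=0$ with $s_0\in\mathbb C^+$. Then $1+\alpha e^{-2\tau s_0}\ne0$. Also $g(s_0)\neq0$, since otherwise $d(s_0)=0$. So $s_0$ is a pole of $\mathcal F$, and $\mathcal F(s)/(s+1)$ is not in the Hardy space $\mathcal H_2$. The response to $r(t)=e^{-t}$ is thus not in $L^2$. ∎

## 4 A frequency domain criterion of bounded size

### 4.1 Bessel inequality for an indefinite weight

Let $\mathbb H=H^n(-m\tau,0)$. To $\varphi\in\mathbb H$ we associate, for $\theta\in[-\tau,0]$,
$$\psi(\theta)=\big(\varphi(\theta-l\tau)\big)_{0\le l<m},\qquad J\psi=(\psi,\psi',\dots,\psi^{(n)}).$$

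A *weight* is a Hermitian matrix $Q=[Q_{jj'}]_{0\le j,j'\le n}$ with $m\times m$ blocks and $Q_{nn}\succ0$. No other sign condition is imposed. Its form and its symbol are
$$\mathcal Q(\varphi)=\int_{-\tau}^0(J\psi)^*Q\,J\psi\,d\theta,\qquad \Phi(\omega)=\sum_{j,j'}(-i\omega)^j(i\omega)^{j'}Q_{jj'}.$$

Since $Q_{nn}\succ0$, we have $\Phi(\omega)\succ0$ for large $|\omega|$. At each $\omega\in\frac{2\pi}\tau\mathbb Z$, take an orthonormal eigenbasis of $\Phi(\omega)$ and keep the vectors whose eigenvalue is nonpositive. This gives a finite list of frequencies and vectors $(\omega_k,v_k)_{1\le k\le N}$. We call $N$ the *order* of the weight.

Put $\hat\psi(\omega)=\tau^{-1}\int_{-\tau}^0e^{-i\omega\theta}\psi(\theta)\,d\theta$, and define
$$\chi_k(\varphi)=v_k^*\hat\psi(\omega_k),\qquad \eta(\varphi)=\Big(\big(\varphi^{(j)}(-l\tau)\big)_{j<n,\ l\le m},\ \big(\chi_k(\varphi)\big)_{k\le N}\Big)\in\mathbb C^p,$$
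where $p=(m+1)n+N$.

**Lemma 1.** For every weight, $\mathcal Q$ is positive definite on $\ker\eta$. There are a linear right inverse $\Lambda:\mathbb C^p\to\mathbb H$ of $\eta$ and a Hermitian matrix $G$ such that, for all $\varphi\in\mathbb H$ and $\eta=\eta(\varphi)$,
$$\mathcal Q(\varphi)=\eta^*G\eta+\mathcal Q(\varphi-\Lambda\eta)\ \ge\ \eta^*G\eta.\tag{4}$$

*Proof.* Let $0\ne\varphi\in\ker\eta$. The derivatives of $\psi$ of order less than $n$ vanish at $0$ and $-\tau$. Parseval's identity then gives
$$\mathcal Q(\varphi)=\tau\sum_{\omega\in\frac{2\pi}\tau\mathbb Z}\hat\psi(\omega)^*\Phi(\omega)\hat\psi(\omega).\tag{5}$$
Since all $\chi_k$ vanish, each $\hat\psi(\omega)$ lies in the positive spectral subspace of $\Phi(\omega)$. Hence $\mathcal Q(\varphi)>0$.

Now consider the pairs $(\psi,\gamma)$, with $\gamma\in\mathbb C^N$, that solve
$$\sum_{j,j'}(-1)^jQ_{jj'}\psi^{(j+j')}(\theta)=\sum_{k=1}^N\gamma_kv_ke^{i\omega_k\theta}.\tag{6}$$
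As $Q_{nn}$ is invertible, they form a space of dimension $2mn+N$. If $\tilde\psi$ comes from some $\tilde\varphi\in\ker\eta$, integration by parts gives
$$\int_{-\tau}^0(J\tilde\psi)^*Q\,J\psi\,d\theta=\tau\sum_k\gamma_k\overline{\chi_k(\tilde\varphi)}=0.\tag{7}$$

Map a solution to the $2mn+N$ numbers formed by $\psi^{(j)}(0)$, $\psi^{(j)}(-\tau)$ for $j<n$, and $v_k^*\hat\psi(\omega_k)$. If they all vanish, then $\psi$ comes from an element of $\ker\eta$, on which $\mathcal Q$ is zero by (7). So $\psi=0$, and then $\gamma=0$. The map is therefore bijective.

A vector $\eta\in\mathbb C^p$ prescribes these numbers in such a way that consecutive components of $\psi$ match up to order $n-1$. The components thus join into a function $\Lambda\eta\in\mathbb H$. Define $G$ by $\eta^*G\eta=\mathcal Q(\Lambda\eta)$. Since $\varphi-\Lambda\eta(\varphi)\in\ker\eta$, equation (7) gives (4). ∎

**Remark 1.** Equation (6) has constant coefficients. So $G$ is obtained from one invertible linear system and from integrals of exponential polynomials. For $m=1$ and $\mathcal Q=\int|\varphi^{(n)}|^2$, the solutions of (6) are the polynomials of degree at most $2n$. Then (4) is the Bessel–Legendre inequality of [2] for $\varphi^{(n)}$.

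### 4.2 The weight of a quasi-polynomial

Let $f$ be admissible and put $f^\#(s)=e^{-m\tau s}f(-s)=\sum_la_{m-l}(-s)e^{-l\tau s}$. For $0\le l,l'\le m$, define
$$
\begin{aligned}
h_{ll'}(\sigma,s)&=a_l(\sigma)a_{l'}(s)-a_{m-l}(-\sigma)a_{m-l'}(-s),\\
q_{ll'}&=\sum_{\nu=0}^{\min(l,l')}h_{l-\nu,\,l'-\nu}.
\end{aligned}
$$
Then $q_{ll'}(\sigma,s)=q_{l'l}(s,\sigma)$. Moreover,
$$q_{ml'}(-s,s)=\sum_{\nu=0}^{l'}a_{m-\nu}(-s)a_{l'-\nu}(s)-\sum_{\nu=0}^{l'}a_\nu(s)a_{m-l'+\nu}(-s)=0,$$
as the substitution $\nu\mapsto l'-\nu$ shows. For $\max(l,l')=m$ we can thus write $q_{ll'}=(\sigma+s)b_{ll'}$, where $b_{ll'}$ has degree less than $n$ in each variable. Comparing coefficients of $\zeta^lz^{l'}$ gives
$$\sum_{l,l'\le m}h_{ll'}\zeta^lz^{l'}=(1-\zeta z)\sum_{l,l'<m}q_{ll'}\zeta^lz^{l'}+(\sigma+s)\sum_{\max(l,l')=m}b_{ll'}\zeta^lz^{l'}.\tag{8}$$

Identify the monomial $\sigma^j\zeta^ls^{j'}z^{l'}$ with $\overline{\varphi^{(j)}(t-l\tau)}\,\varphi^{(j')}(t-l'\tau)$. The two sums on the right of (8) then define real symmetric matrices $Q(f)$ and $\Gamma$:

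- The $(l,l')$ entry of the block $Q(f)_{jj'}$ is the coefficient of $\sigma^js^{j'}$ in $q_{ll'}$.
- The entry of $\Gamma$ in position $((j,l),(j',l'))$ is the coefficient of $\sigma^js^{j'}$ in $b_{ll'}$ if $\max(l,l')=m$. All other entries are zero, including those that correspond to the $\chi_k$.

The block $Q(f)_{nn}$ has generating function
$$\frac{\rho(\zeta)\rho(z)-(\zeta z)^m\rho(1/\zeta)\rho(1/z)}{1-\zeta z}.$$
By the Schur–Cohn theorem [13], this matrix is positive definite when $\rho$ has no zero in $|z|\le1$. For the string it is simply $(1-\alpha^2)I_2$. So $Q(f)$ is a weight. Let $N(f)$ be its order and $G$ its matrix in Lemma 1, and set
$$M(f)=G+\Gamma.$$

**Theorem 1.** Let $f$ be admissible, with $\kappa$ zeros in $\operatorname{Re}s>0$, counted with multiplicity.

1. If $f$ and $f^\#$ have no common zero, then $M(f)$ is nonsingular, has exactly $\kappa$ negative eigenvalues, and $N(f)\le mn+\kappa$.
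2. In all cases, $f$ is stable if and only if $M(f)\succ0$. When this holds, $N(f)\le mn$.

**Remark 2.** For (2), the eigenvalues of $\Phi(\omega)$ are
$$(1+\alpha)\big[(1-\alpha)|d|^2\pm|\bar dg-\alpha d\bar g|\big],$$
with $d,g$ evaluated at $i\omega$. A frequency $\omega\in2\pi c\,\mathbb Z$ counts twice in $N(f)$ if $d(i\omega)=0$. Otherwise it counts once if $\mathcal H(i\omega)$ is outside the open ellipse $(\operatorname{Re}z)^2+(\operatorname{Im}z)^2/c_1^2<1$, and not at all if it is inside. If the count exceeds $2n$, the system is unstable. A matrix larger than $5n$ is therefore never needed to decide stability.

### 4.3 Proof of Theorem 1

**An energy identity.** Define on $\mathbb H$
$$V(\varphi)=\mathcal Q(\varphi)+\eta^*\Gamma\eta=\eta^*M(f)\eta+\mathcal Q(\varphi-\Lambda\eta).\tag{9}$$
By Lemma 1, $V$ is positive definite if and only if $M(f)\succ0$.

Write $(f(\partial)\varphi)(t)=\sum a_{jl}\varphi^{(j)}(t-l\tau)$. For $\varphi$ locally in $H^n$, the function $V(\varphi_t)$ is absolutely continuous, and (8) reads
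$$\frac{d}{dt}V(\varphi_t)=|f(\partial)\varphi|^2-|f^\#(\partial)\varphi|^2\quad\text{a.e.}\tag{10}$$
In particular,
$$2\operatorname{Re}(s)\,V(e_s)=|f(s)|^2-|f^\#(s)|^2.\tag{11}$$

In the next three steps, $f$ and $f^\#$ have no common zero. Since $f$ has real coefficients, it then has no imaginary zero.

**A negative subspace.** Let $\mathcal U$ be spanned by the functions $\theta^je^{s_0\theta}$, where $s_0$ is a zero of $f$ with $\operatorname{Re}s_0>0$ and $j$ is less than its multiplicity. Then $\dim\mathcal U=\kappa$. These functions solve $f(\partial)\varphi=0$ on $\mathbb R$ and decay at $-\infty$. By (10),
$$V(\varphi)=-\int_{-\infty}^0|f^\#(\partial)\varphi|^2dt,\qquad\varphi\in\mathcal U.$$
The operator $f^\#(\partial)$ is triangular on $\mathcal U$, with diagonal entries $f^\#(s_0)\ne0$. So $V$ is negative definite on $\mathcal U$.

**A positive subspace.** Let $\mathcal S$ consist of those $\varphi\in\mathbb H$ that extend to a function in $H^n(-m\tau,\infty)$ with $f(\partial)\varphi=0$ for $t>0$. Since $\rho(0)\ne0$, the polynomial $a_0$ has degree $n$. The extension is therefore unique, by the method of steps.

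We first show that $\mathcal S$ has codimension at most $\kappa$. Choose a linear extension operator $\varphi\mapsto\tilde\varphi$ into the compactly supported functions of $H^n(\mathbb R)$. Let $y=\mathbf 1_{t>0}\,f(\partial)\tilde\varphi$. Its Laplace transform $Y$ is entire and belongs to $\mathcal H_2$.

Require $Y$ to vanish, with multiplicity, at the zeros of $f$ in $\mathbb C^+$. These are $\kappa$ linear conditions on $\varphi$. Under them, $(1+s)^nY/f\in\mathcal H_2$ by Proposition 1. By the Paley–Wiener theorem, $Y/f$ is the transform of some $w\in H^n(\mathbb R)$ that vanishes for $t\le0$ and satisfies $f(\partial)w=y$. Then $\tilde\varphi-w$ is the required extension, so $\varphi\in\mathcal S$.

For $\varphi\in\mathcal S$, we have $\varphi_t\to0$ in $\mathbb H$. Hence
$$V(\varphi)=\int_0^\infty|f^\#(\partial)\varphi|^2dt\ge0.$$
This formula shows that $\mathcal Z=\{\varphi\in\mathcal S:V(\varphi)=0\}$ is a subspace invariant under the continuous semigroup $\varphi\mapsto\varphi_t$. On $\ker\eta$, the form $V=\mathcal Q$ is positive definite. So $\mathcal Z\cap\ker\eta=\{0\}$, and $\mathcal Z$ is finite dimensional.

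If $\mathcal Z\ne\{0\}$, the generator has an eigenvector in $\mathcal Z$. It satisfies $\varphi_t=e^{st}\varphi$, so it is a multiple of $e_s$. Then $f(s)=f^\#(s)=0$, which is excluded. Thus $V$ is positive definite on $\mathcal S$.

**Counting.** A subspace on which $V\le0$ meets $\mathcal S$ only at $0$, so its dimension is at most $\kappa$. Since $V(\Lambda\eta)=\eta^*M(f)\eta$, the matrix $M(f)$ has at most $\kappa$ nonpositive eigenvalues. On $\mathcal U\setminus\{0\}$ we have $\eta^*M(f)\eta\le V<0$, so it has at least $\kappa$ negative eigenvalues. This proves the claim on the inertia.

Next, the functions $\psi=\sum_k\gamma_kv_ke^{i\omega_k\theta}$ form a space of dimension $N(f)$. Impose the $mn$ conditions $\psi^{(j)}(0)=0$ for $j<n$. By periodicity, the same derivatives vanish at $-\tau$. So $\psi$ comes from some $\varphi\in\mathbb H$ whose boundary values in $\eta$ are all zero. Formula (5) applies and gives $V(\varphi)=\mathcal Q(\varphi)\le0$. Therefore $N(f)-mn\le\kappa$, and item 1 is proved.

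**Common zeros.** Suppose that $f(s_0)=f^\#(s_0)=0$. Then $f(\pm s_0)=0$, so $f$ is not stable.

If $\operatorname{Re}s_0\ne0$, (11) gives $V(e_{s_0})=0$. If $\operatorname{Re}s_0=0$, take $s=s_0+\varepsilon$ in (11). The right side is $O(\varepsilon^2)$, so again $V(e_{s_0})=0$. In both cases $M(f)$ is not positive definite. Together with item 1, this proves item 2. ∎

## 5 Robust Stability Analysis

### 5.1 Motivation and main theorem

Theorem 1 concerns one plant. To treat uncertain plants, we need a separator: a quadratic form that is nonpositive on the signals generated by any $s\in\mathbb C^+$, and positive on the vectors that satisfy the plant equation.

Fix any weight $Q$, with its list $(\omega_k,v_k)$ and its matrix $G$. For
$$\xi=\big((\xi_{jl})_{j\le n,\ l\le m},\ (\chi_k)_{k\le N}\big)\in\mathbb C^{p+m+1},$$
define constant matrices by
$$
\begin{aligned}
E\xi&=\big((\xi_{jl})_{j<n,\,l\le m},\ (\chi_k)_k\big),\\
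F\xi&=\Big((\xi_{j+1,l})_{j<n,\,l\le m},\ \big(i\omega_k\chi_k+\tau^{-1}v_k^*(\xi_{0l}-\xi_{0,l+1})_{l<m}\big)_k\Big),\\
T_0\xi&=(\xi_{jl})_{j\le n,\,l<m},\qquad T_1\xi=(\xi_{j,l+1})_{j\le n,\,l<m},\\
U_0\xi&=(\xi_{nl})_{l<m},\qquad\qquad U_1\xi=(\xi_{n,l+1})_{l<m}.
\end{aligned}
$$
For $f$ as in (3), let $[f]$ be the row vector with $[f]\xi=\sum a_{jl}\xi_{jl}$. Given $\mu>0$ and Hermitian matrices $P,S$ of sizes $p,m$, the separator is
$$\Theta=2\mu E^*PE-\operatorname{He}\big(E^*(P-G)F\big)+T_1^*QT_1-T_0^*QT_0+U_1^*SU_1-U_0^*SU_0.$$
For fixed $Q$ and $\mu$, consider the following LMI in $(P,S)$:
$$P\succeq0,\qquad S\succeq0,\qquad \big([f_\mu]^\perp\big)^*\,\Theta\,[f_\mu]^\perp\succ0.\tag{12}$$

**Theorem 2.** Let $c,c_0>0$, let $f$ be given by (2), and take $m=2$. The following statements are equivalent.

- (a) System (1) is input/output stable.
- (b) $N(f)\le2n$ and $M(f)\succ0$.
- (c) LMI (12) is feasible for some $\mu>0$ and some weight.
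- (d) For all sufficiently small $\mu>0$, LMI (12) is feasible for the weight $Q(f_\mu)$, and this weight has order at most $2n$.

In (d), one may take any $\mu>0$ such that $|\alpha|e^{2\tau\mu}<1$ and all zeros of $f$ satisfy $\operatorname{Re}s<-\mu$.

The same equivalences hold for every admissible $f$, with (a) replaced by stability of $f$ and $2n$ replaced by $mn$.

**Remark 3.** The shift $\mu$ must be smaller than the decay rate, but the size bounds do not depend on it. If $|\alpha|e^{2\tau\mu}<1$, the condition on the zeros is equivalent to $M(f_\mu)\succ0$ by Theorem 1. No zero of $f$ has to be computed.

Table 1 compares the conditions when $n=\dim X$.

| Condition | Exact | Projections | Real decision variables |
|---|---|---|---|
| [6, Theorem 4] | no (Section 6.1) | $N$, arbitrary | $\frac12(n+N)(n+N+1)+3$ |
| Theorem 2(b), size $\le5n$ | yes | $\le2n$ | none |
| Theorem 2(d), size $\le5n+2$ | yes | $\le2n$ | $\le25n^2+4$ |

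*Table 1: Size of the stability conditions for system (1).*

### 5.2 Proof of Theorem 2

We argue for a general admissible $f$. Proposition 1 and Theorem 1 give (a)⇔(b), and (d)⇒(c) is immediate. Two implications remain.

**Validity of the separator: (c)⇒(a).** Let $s\in\mathbb C^+$ and $\lambda=s+\mu$. Define $\xi$ by $\xi_{jl}=\lambda^je^{-l\tau\lambda}$ and $\chi_k=\chi_k(e_\lambda)$. It is nonzero because $\xi_{00}=1$. With $\eta=\eta(e_\lambda)$,
$$E\xi=\eta,\quad F\xi=\lambda\eta,\quad T_1\xi=e^{-\tau\lambda}T_0\xi,\quad U_1\xi=e^{-\tau\lambda}U_0\xi,\quad [f_\mu]\xi=f(s).$$
The last $N$ components of the second relation follow from an integration by parts and $e^{i\omega_k\tau}=1$. Direct integration also gives
$$2\operatorname{Re}(\lambda)\,\mathcal Q(e_\lambda)=(1-|e^{-\tau\lambda}|^2)(T_0\xi)^*Q\,T_0\xi.$$
Consequently,
$$-\xi^*\Theta\xi=2\operatorname{Re}(s)\,\eta^*P\eta+2\operatorname{Re}(\lambda)\big(\mathcal Q(e_\lambda)-\eta^*G\eta\big)+(1-|e^{-\tau\lambda}|^2)(U_0\xi)^*S\,U_0\xi.$$
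All three terms are nonnegative, the second by Lemma 1. If $f(s)=0$, then $\xi\in\ker[f_\mu]$, and (12) gives $\xi^*\Theta\xi>0$. This is a contradiction, so $f$ is stable.

**Construction of a solution: (a)⇒(d).** Let $\mu>0$ be such that $f_\mu$ is admissible and stable. By Proposition 1, every small $\mu$ qualifies. Take $Q=Q(f_\mu)$ and $P=M(f_\mu)$. By Theorem 1, $P\succ0$ and $N\le mn$.

Now $P-G=\Gamma$. In matrix form, identity (8) for $f_\mu$ is
$$[f_\mu]^*[f_\mu]-[f_\mu^\#]^*[f_\mu^\#]=T_0^*QT_0-T_1^*QT_1+\operatorname{He}(E^*\Gamma F),$$
where $f_\mu^\#=(f_\mu)^\#$. Hence, for $\xi\in\ker[f_\mu]$,
$$\xi^*\Theta\xi\ \ge\ 2\mu(E\xi)^*P\,E\xi+\xi^*(U_1^*SU_1-U_0^*SU_0)\xi.\tag{13}$$

The first term on the right is positive unless $E\xi=0$. Suppose that $E\xi=0$ and $0\ne\xi\in\ker[f_\mu]$. Then $\sum_l\rho_l\xi_{nl}=0$, where $\sum_l\rho_lz^l$ is the principal part of $f_\mu$. Solving for $\xi_{n0}$ gives $U_0\xi=CU_1\xi$, and in particular $U_1\xi\ne0$. Here $C$ is the companion matrix with characteristic polynomial $\rho_0^{-1}\sum_l\rho_lz^{m-l}$.

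By admissibility, all eigenvalues of $C$ lie in the open unit disc. So there is $S_0\succ0$ with $S_0-C^*S_0C=I$. For the vectors just considered,
$$\xi^*(U_1^*S_0U_1-U_0^*S_0U_0)\xi=|U_1\xi|^2>0.$$

On the unit sphere of $\ker[f_\mu]$, this form stays positive in a neighbourhood of $\{E\xi=0\}$. Outside that neighbourhood, the first term of (13) has a positive lower bound by compactness. Thus (12) holds with $S=\varepsilon S_0$ for small $\varepsilon>0$. ∎

### 5.3 Uncertain plants

Once $Q$ and $\mu$ are fixed, the separator does not involve the plant. One certificate can therefore serve a family of systems.

**Corollary 1.** Fix $n$, $m$ and $\tau$, and let $f^1,\dots,f^\ell$ be of the form (3). Suppose that, for some weight and some $\mu>0$, there are $P\succeq0$, $S\succeq0$ and a column vector $L$ with
$$\Theta+\operatorname{He}\big(L[f^\nu_\mu]\big)\succ0,\qquad\nu=1,\dots,\ell.\tag{14}$$
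Then every $f$ in the convex hull of $f^1,\dots,f^\ell$ is stable.

Conversely, every compact set of admissible stable functions is covered by finitely many polytopes, each satisfying (14) with its own shift and its own weight of order at most $mn$.

*Proof.* The map $f\mapsto[f_\mu]$ is linear. So (14) extends to the convex hull, where it implies (12). The proof of (c)⇒(a) did not use admissibility, and it gives stability.

Conversely, let $f$ be admissible and stable. By Theorem 2 and Finsler's lemma, $\Theta+2t[f_\mu]^*[f_\mu]\succ0$ for large $t$. With $L=t[f_\mu]^*$, inequality (14) holds on a small cube of coefficients centred at $f$. Compactness gives a finite cover. ∎

**Remark 4.** With $d=\det(sI-A)$, the coefficients of (2) are affine in each entry of $A,B,K$ and in $\alpha$ separately. For interval uncertainty on these quantities, it suffices to check (14) at the vertices. An uncertain wave speed is handled by rescaling time, which sets $\tau=1$ and replaces $(A,B)$ by $(\tau A,\tau B)$.

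## 6 Examples

### 6.1 An integrator

Let $A=0$, $B=-k$ and $K=1$, with $k>0$. Put $\beta=k/c_1$.

**Proposition 2.** This system is input/output stable if and only if $k\tau<c_1\pi/2$. The LMI of [6, Theorem 4] is infeasible at every order when $k\tau>\pi/2$.

For $c_1>1$, that hierarchy thus underestimates the largest stable gain by a factor of at least $c_1$. Theorem 2 certifies the whole range with at most two projections.

*Proof.* Here $a_0=s$, $a_1=(1+\alpha)k$ and $a_2=\alpha s$. After division by $1-\alpha^2$, we find
$$q_{00}=q_{11}=\sigma s,\qquad q_{01}=\beta\sigma,\qquad b_{12}=\beta,\qquad b_{02}=b_{22}=0.$$
With $\psi=(\psi_0,\psi_1)$, functional (9) becomes
$$\frac{V(\varphi)}{1-\alpha^2}=\int_{-\tau}^0|\psi_0'+\beta\psi_1|^2+\int_{-\tau}^0\big(|\psi_1'|^2-\beta^2|\psi_1|^2\big)+2\beta\operatorname{Re}\big(\overline{\psi_1(0)}\psi_1(-\tau)\big).$$
For each $\psi_1$, exactly one $\psi_0$ with $\psi_0(-\tau)=\psi_1(0)$ cancels the first integral. So $V$ is positive definite if and only if the remaining form in $\psi_1$ is.

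If $\beta\tau\ge\pi$, that form is nonpositive at $\psi_1=\sin(\pi\theta/\tau)$. If $\beta\tau<\pi$, it is positive definite on functions vanishing at both ends, by Wirtinger's inequality. Its minimum for given end values is then attained when $\psi_1''+\beta^2\psi_1=0$, and has the matrix
$$\frac{\beta}{\sin\beta\tau}\begin{bmatrix}\cos\beta\tau&\sin\beta\tau-1\\ \sin\beta\tau-1&\cos\beta\tau\end{bmatrix}.$$
This matrix is positive definite exactly when $\beta\tau<\pi/2$. Theorem 1 gives the first claim.

In [6], the string is written as $\delta(s)e^{-\tau s}$. The separator uses $\delta$ only through the inequality
$$\Big|\delta-\frac1{1-\alpha}\Big|\le\frac{|\alpha|}{1-\alpha},$$
which the constant $\delta=1$ satisfies. For $k\tau>\pi/2$, the function $s+ke^{-\tau s}$ has a zero $s_0$ with $\operatorname{Re}s_0>0$ [18].

Form the signals $(Z_N,\Omega_N)$ of [6, Section 5.3] at $s_0$, with $X=1$ and $\delta=1$. They lie in the kernel of the matrix $[\mathcal E_N\ \ {-\mathcal A_N}]$ of that theorem. The term of the separator containing $P_N\succ0$ is strictly negative on them, and the other terms are nonpositive. This contradicts the LMI, whatever $N$. ∎

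### 6.2 First-order plants

The matrix $G$ used in Theorem 2(d) depends transcendentally on the plant. Some such dependence is unavoidable.

**Proposition 3.** Fix $c,c_0>0$. The set of pairs $(a,k)$ for which (1) is input/output stable with $A=a$, $B=-k$, $K=1$ is not semialgebraic. Hence no finite LMI with data polynomial in $(A,B,K)$ is exact for all first-order plants, and no hierarchy of such LMIs is exact at a bounded order.

*Proof.* Let $\Sigma$ be the stable part of the convex open set $\Omega=\{k>\max(0,a)\}$. The characteristic equation is
$$(s-a)(\cosh\tau s+c_1\sinh\tau s)+k=0.$$
In $\Omega$, zero is not a root. A root $i\omega\neq0$ requires $\sin\tau\omega\ne0$ and
$$(a,k)=\frac{\omega}{c_1\sin\tau\omega}\big(\cos\tau\omega,\ \cos^2\tau\omega+c_1^2\sin^2\tau\omega\big).\tag{15}$$
The roots in $\mathbb C^+$ are bounded, locally uniformly in $(a,k)$. By Rouché's theorem, their number is locally constant off curve (15). So $\partial\Sigma\cap\Omega$ lies on this curve.

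The two points $(0,k)$ with $k\tau/c_1=\pi/4$ and $3\pi/4$ are off the curve. By Proposition 2, the first is stable and the second is not. A countable set cannot disconnect $\Omega$, so $\partial\Sigma\cap\Omega$ is uncountable.

If $\Sigma$ were semialgebraic, a nonzero polynomial $R(a,k)$ would vanish on $\partial\Sigma$. Its composition with (15) would be meromorphic in $\omega$ with uncountably many zeros, hence identically zero. Replacing $\omega$ by $\omega+2\pi j/\tau$, $j\in\mathbb Z$, gives infinitely many points of (15) on one line through the origin. So $R$ vanishes on that line. Infinitely many lines arise in this way, which forces $R=0$, a contradiction.

The last claim follows because the feasibility set of such an LMI is semialgebraic, by the Tarski–Seidenberg theorem. ∎

## 7 Conclusion

For positive wave speed and damping, input/output stability of the coupled ODE and string has been characterized by one matrix of size at most $5n$. It has also been characterized by a QS inequality of size at most $5n+2$, with a plant-dependent weight and a small shift. The reflection is kept as a second delay, and the Bessel inequality is adapted to the plant. Stability then leaves at most $2n$ Fourier directions on which the weight is not positive. The numerical conditioning of $G$ has not been studied here. Incommensurate delays and an exact $L^2$-gain test of bounded size are natural next questions.
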